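# LEARNING UNIVERSAL PRIVACY FROM REPEATED LABELS: POLYNOMIAL CHANNELS AND THE DISTRIBUTION-FREE PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The true label posterior reveals no more about any attribute than any other representation that preserves the task. A trained model lacks this guarantee, because its errors leak. We determine what it costs to recover the guarantee from data.

Fix the number $m$ of classes. A learner receives $n$ inputs, each with $k$ conditionally independent labels. On every distribution, it must keep attackers' expected gain within $\varepsilon$ of what the true posterior allows. Its price is its worst-case excess Brier risk when the best model in a given finite class has excess risk at most $\eta$.

With one label per input, the price is a constant for small $\varepsilon$, even when the class contains the truth. With $k\ge2$ and $n$ above a polynomial threshold, it is $\Theta(\min\{1,\eta/\varepsilon^2\})$ if all attributes are protected. For a finite list of attributes fixed before training, possibly exponentially long, it is
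$$\Theta\Big(\eta+\min\Big\{\frac{\eta}{\varepsilon},\ \frac1{k\min(k,\log n)}\Big\}\Big).$$
For lists, with unlimited data and $\varepsilon\to0$, we also obtain the constants. As $k\to\infty$ and $\eta\to0$, the price is asymptotic to $2\eta+4j_m^2/(mk^2)$, where $j_m$ is a Bessel zero.

The reason is structural. On a list, a learner can imitate any channel whose output probabilities are polynomials of degree $k$ in the posterior. After an arbitrarily small enlargement of any finite population, every sufficiently safe learner must, on some task, approximately imitate such a channel.

## 1 INTRODUCTION

A model's mistakes can disclose what its task does not. Take two groups, each with deterministic, balanced binary labels, so that the label is independent of the group. Suppose a model is perfect on the first group and knows nothing about the second. It outputs 0 or 1 on the first and $1/2$ on the second. This model is calibrated, and its output identifies the group with certainty.

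Anonymous (2027) identified the ideal that such a model misses. The *quotient*, or true posterior $p(X)=P(Y\mid X)$, is at least as private as every sufficient release, for all attributes and attackers. They proved that no intermediate level of task information has a safest release. The quotient is therefore the natural benchmark when the secret is unknown.

However, the quotient must be learned. Their guarantee for a learned classifier has a slack equal to its error rate, which is 19.5% on one of their benchmarks. Under label noise, the slack depends on the unobserved posterior. This leaves open whether the guarantee can be delivered:

> *Can a learner guarantee, whatever the distribution, that its release reveals no more than the true quotient? Which releases can it then produce, and how accurate can they be?*

We answer these questions in the minimax sense, for a fixed number of classes and the Brier score. A decisive resource is the number $k$ of labels per training input.

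**Contributions.**

1. **What can be learned** (Theorem 1). On a finite list of attributes, a learner can imitate any polynomial channel of degree $k$ applied to the quotient, however inaccurate its models are. A converse holds after an arbitrarily small enlargement of any finite population.
2. **A single label** (Theorem 2). On tasks with finitely many atomless cells, a safe learner can reveal about the cell essentially only what one sampled label reveals. If it protects all attributes and some label is likely everywhere, it reveals almost nothing. With deterministic labels and a finite list, the privacy slack can be made arbitrarily small at about twice the classification error.
3. **The sharp price** (Theorem 3). For lists, with unlimited data and vanishing slack, the price is asymptotically $2\eta+4j_m^2/(mk^2)$. An explicit channel attains it.
4. **Finite samples and positive slack** (Theorem 4). Upper and lower bounds match jointly in $\eta,\varepsilon,k$ and $n$, once $n$ exceeds a polynomial threshold. The lower bound for lists uses one three-valued attribute. Above the threshold, protecting a whole list thus has the same worst-case rate as protecting one named attribute.

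Appendix A gives the explicit channel and sample bound. Appendix B contains the proofs.

## 2 RELATED WORK

**Leakage beyond the task.** Representations expose attributes unrelated to their training objective (Song & Shmatikov, 2020). Wang et al. (2019) measure how much more a model's predictions reveal than the labels do. Stadler et al. (2024) prove a trade-off between utility and leakage beyond the label. Anonymous (2027) compare releases in the order of Blackwell (1953). These two theories concern a given distribution, whereas we ask what a learner can guarantee from samples.

**Imitating outcomes.** Our algorithm is the boosting argument behind regularity lemmas, multicalibration and outcome indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021). We claim no novelty for it and do not optimise its sample size; see Collina et al. (2026) for sharp multicalibration bounds. Factors of two caused by resampling appear in Cover & Hart (1967) and Blau & Michaeli (2018).

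**Repeated labels.** One label cannot distinguish noise from an unknown deterministic rule (Barber, 2020). Our lower bounds use the same random-function device. Johnson et al. (2024) use pairs of labels to measure a model's ignorance. Ahdritz et al. (2024) develop calibration from $k$ labels, including the recovery of $k$ moments.

For estimating a distribution of coin biases, Tian et al. (2017) and Vinayak et al. (2019) found the resolutions $1/k$ and $1/\sqrt{k\log n}$ by moment matching. The same scales appear here. Our explicit channel uses a spherical Fejér–Korovkin kernel, of the kind used in polynomial optimisation (Fang & Fawzi, 2021; de Klerk & Laurent, 2022).

What is new, to our knowledge, is that privacy forces polynomial structure on a learned release, together with the resulting minimax prices.

## 3 PRELIMINARIES

**Tasks and releases.** Fix $m\ge2$. Let $\Delta\subset\mathbb R^m$ be the probability simplex, with vertices $e_y$ and the Euclidean norm. A *task* is a law for $X$ on a standard Borel space $\mathcal X$, together with a posterior $p:\mathcal X\to\Delta$. A *release* is a randomised forecast $Z\in\Delta$ computed from $X$. Its *risk* is its excess Brier score,
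$$\mathcal E(Z)=\mathbb E\|Z-p(X)\|^2 .$$
A representation supplied with a decoder can be replaced by the decoder's output, which is no less private. If every $p_y(x)\ge a>0$, then $I(X;Y)-I(Z;Y)\le\mathcal E(Z)/a$, by $\mathrm{KL}\le\chi^2$. Logarithms are natural.

**Attributes and attackers.** An *attribute* $S$ is a finite-valued function of $X$. An attacker has finitely many actions and a gain $g(s,a)\in[0,1]$. Its value is $V_g(S\mid Z)=\sup_{a(\cdot)}\mathbb E\,g(S,a(Z))$. This includes guessing $S$ or a randomised function of it. For a family $\mathcal S$ of attributes, put
$$\mathrm{Amp}_{\mathcal S}(Z)=\sup_{S\in\mathcal S,\ g}\big[V_g(S\mid Z)-V_g(S\mid p(X))\big].$$
Every sufficient release determines $p(X)$, so this also bounds the excess over every sufficient release.

For a channel $\Phi$, write $\Phi(p(X))$ for its output on the quotient. If $(S,Z)$ and $(S,\Phi(p(X)))$ are within $\varepsilon$ in total variation (TV) for all $S\in\mathcal S$, then $\mathrm{Amp}_{\mathcal S}(Z)\le\varepsilon$.

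**Learners.** A learner sees $n$ independent records. Each consists of an input and $k$ labels drawn independently from its posterior. The learner outputs a release, which is evaluated on a fresh input. The attacker knows the task and the learned release.

**Definition 1 (Safe learner; price).** A learner is *$\varepsilon$-safe for $\mathcal S$* if $\mathbb E\,\mathrm{Amp}_{\mathcal S}(Z)\le\varepsilon$ on every task on $\mathcal X$, the expectation being over training. The *price* is
$$\mathsf P=\sup_{\mathcal X,\mathcal H,\mathcal S}\ \ \inf_{\varepsilon\text{-safe learners}}\ \ \sup_{\text{tasks}:\ \min_{h\in\mathcal H}\mathcal E(h(X))\le\eta}\mathbb E\,\mathcal E(Z).$$
Here $\mathcal H$ is a class of at most $N$ models $\mathcal X\to\Delta$. For $\mathsf P^{\rm all}$, the family $\mathcal S$ contains all attributes. For $\mathsf P^{\rm list}$, it contains at most $N$ attributes, each with at most $r$ values.

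Without safety, empirical risk minimisation achieves $\eta+o(1)$ as $n\to\infty$. Safety is required even on tasks where every model in $\mathcal H$ is poor.

**Populations.** A *population* is a finite set $\mathcal C$ of cells, with masses $w_c>0$ and finitely supported laws $\mu_c$ on $\Delta$. A task *realises* it if:

- $X=(C,U)$, where $C\sim w$ and $U$ is independent and uniform on $[0,1)$;
- $p(X)$ has law $\mu_c$ given $C=c$.

A cell is *pure* if $\mu_c$ is a point mass. We write $Q_c$ for the law of the learned release given $C=c$. It depends on the training run.

## 4 CONTRIBUTIONS: THE THEORY OF SAFE LEARNING

### 4.1 POLYNOMIAL CHANNELS

A channel $\Phi$ from $\Delta$ to $\Delta$ has *degree $L$* if $p\mapsto\Phi(F\mid p)$ is a polynomial of degree at most $L$ for every Borel set $F$. Write $\Phi\mu$ for its output law when its input has law $\mu$.

**Theorem 1 (What safe learners release).**

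*(a) Let $\Phi$ have degree $k$, let $\mathcal S$ be finite, and let $\varepsilon,\delta>0$. Some learner, with a sample size independent of the task, has the following property on every task. With probability at least $1-\delta$, the pairs $(S,Z)$ and $(S,\Phi(p(X)))$ are within $\varepsilon$ in TV for all $S\in\mathcal S$.*

*(b) Fix $k$, a population with cells $\mathcal C$, and $\rho\in(0,1)$. One can scale its masses by $1-\rho$, add finitely many cells, and choose $\varepsilon>0$ so that the following holds. For every $n$ and every learner that is $\varepsilon$-safe for the cell attribute, some task realising the enlarged population satisfies*
$$\mathbb E\ \inf_{\Phi\text{ of degree }k}\ \max_{c\in\mathcal C}\ \mathrm{TV}(Q_c,\Phi\mu_c)\le\rho .$$

The idea of (b) is that a safe release inherits every linear relation among the laws $\mu_c$. The data determine these laws only through their moments of degree at most $k$. The release must therefore respect all relations compatible with those moments.

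### 4.2 ONE LABEL PER INPUT

A channel of degree one is a post-processing of one sampled label. In this case no enlargement is needed.

**Theorem 2 (Single labels).** *Let $k=1$. In (a) and (b), the task realises a population of pure cells with posteriors $p_c$, and $n$ is arbitrary.*

*(a) If the learner is $\varepsilon$-safe for $C$, then*
$$\mathbb E\min_{K_1,\dots,K_m}\sum_cw_c\,\mathrm{TV}\Big(Q_c,\sum_yp_c(y)K_y\Big)\le\varepsilon,$$
*where the $K_y$ range over laws on $\Delta$.*

*(b) Suppose it is $\varepsilon$-safe for all attributes, and some label $y$ has $p_c(y)\ge a>0$ in every cell. Then*
$$\mathbb E\sum_{c,c'}w_cw_{c'}\mathrm{TV}(Q_c,Q_{c'})\le2\varepsilon/a .$$

*(c) Let $\mathcal S$ be a list and $\mathcal H$ a class of classifiers, with sizes as in Definition 1. There is an $\varepsilon$-safe learner that uses $\mathrm{poly}(r,\log 2N,1/\varepsilon)$ records and releases a random label. On tasks with deterministic labels, its expected error is at most $2\min_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon$.*

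### 4.3 THE PRICE OF VANISHING SLACK

Define $\mathsf P_k(\eta)=\lim_{\varepsilon\downarrow0}\sup_{N,r}\lim_{n\to\infty}\mathsf P^{\rm list}$. Both limits are monotone. Let $j_m$ be the first positive zero of the Bessel function $J_{(m-3)/2}$.

**Theorem 3 (Sharp price).** *For all $k\ge1$ and $\eta>0$, we have $\mathsf P_k(\eta)\le2\eta+G_k$, where $G_k\sim4j_m^2/(mk^2)$ is given in Appendix A. As $k\to\infty$ and $\eta\downarrow0$, at any relative speed,*
$$\mathsf P_k(\eta)=(1+o(1))\Big(2\eta+\frac{4j_m^2}{mk^2}\Big).$$
*For binary labels the expression in parentheses is $2\eta+\pi^2/(2k^2)$.*

An estimate of $p$ from $k$ sampled labels has worst-case risk of order at least $1/k$. The safe learner does quadratically better. Its channel has degree $k$ but, for large $k$, cannot be implemented by sampling $k$ labels. Averaging over records lets the learner imitate it anyway.

### 4.4 FINITE SAMPLES AND POSITIVE SLACK

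**Theorem 4 (Minimax rates).** *There is a constant $C_m$ with the following property. Let $N\ge1$, $r\ge3$, $0<\varepsilon\le1/32$, $0<\eta\le1/2$ and $n\ge\big(kr\log(2N)/(\varepsilon\eta)\big)^{C_m}$. Up to factors depending only on $m$, the prices are:*

| | $\mathsf P^{\rm all}$ | $\mathsf P^{\rm list}$ |
|---|---|---|
| $k=1$ | $1$ | $1$ |
| $k\ge2$ | $\min\{1,\ \eta/\varepsilon^2\}$ | $\eta+\min\Big\{\dfrac\eta\varepsilon,\ \dfrac1{k\min(k,\log n)}\Big\}$ |

*The lower bounds hold for every $n\ge2$ and use one model. Those for lists use one attribute with at most three values.*

The second label changes the problem, because it lets the learner measure its distance from the quotient and add noise to cover it. For all attributes, further labels do not improve the rate. For lists they do.

### 4.5 ROBUSTNESS: INSUFFICIENT COMPARATORS

If $p$ is injective, comparison with the quotient says nothing. Imitating a polynomial channel still gives a guarantee, against nearly sufficient releases.

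**Proposition 1.** *Let $\Phi$ have degree $L$. Let $W$ be any randomised function of $X$ with $I(W;Y)\ge I(X;Y)-\gamma$. For every attribute and gain,*
$$V_g(S\mid\Phi(p(X)))\le V_g(S\mid W)+L\sqrt\gamma .$$

## 5 DISCUSSION

**Implications for deployed models.** With one label per input, the worst-case guarantee favours sampling a label from a suitably corrected model. Theorem 2 shows that more informative scores cannot carry the guarantee on the tasks it covers. With repeated labels, finer forecasts become available. Once $k\ge\log n$, doubling the labels per input improves the term $1/(k\log n)$ as much as squaring the number of inputs.

**Scope.** The prices are worst-case and concern the Brier score. Assumptions such as smoothness of $p$ may lower them. A list can contain all Boolean circuits of a given size, but it is fixed before training and need not contain attributes defined from the trained model. Our learner searches the list, so its efficiency is statistical. We protect fresh inputs and do not address the privacy of training records. The sharp price for logarithmic loss near the boundary of the simplex remains open.

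## 6 CONCLUSION

On a finite list of attributes, the privacy of the quotient can be learned without learning the quotient accurately. With unlimited data and vanishing slack, the worst-case cost is asymptotically a doubling of the approximation error plus the error of the best degree-$k$ channel. Protecting all attributes with small worst-case risk requires a second label and an approximation error well below $\varepsilon^2$.

## A FULL STATEMENTS

**Notation.** Products, squares and square roots of vectors are coordinatewise. For signed measures, $\|\cdot\|_1$ is the variation norm, so $\|Q-Q'\|_1=2\,\mathrm{TV}(Q,Q')$.

Let $R_i$ be the orthonormal polynomials for the law of one coordinate of a uniform point on the unit sphere of $\mathbb R^m$. This law has density proportional to $(1-t^2)^{(m-3)/2}$. Let $\lambda_L$ be the largest zero of $R_{L+1}$. It increases with $L$, and $\lambda_1^2=1/m$.

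We use three classical facts (Szegő, 1975, §3.4, formula (15.3.1) and Theorem 8.1.2):

- Gauss quadrature at the zeros of $R_{L+1}$ has positive weights and is exact up to degree $2L+1$.
- Its weight at $\lambda_L$ is $(2L+m)/\big((1-\lambda_L^2)R_{L+1}'(\lambda_L)^2\big)$.
- $L\arccos\lambda_L\to j_m$.

**The channel $\Phi_L$.** For $L\ge1$, set
$$c_L^2=\frac{1-\lambda_L^2}{2L+m},\qquad q_L(t)=c_L\frac{R_{L+1}(t)}{t-\lambda_L},\qquad G_L=\frac4m(1-\lambda_L^2)+8(1-\lambda_L)^2+8c_L^2 .$$
Thus $G_L\sim4j_m^2/(mL^2)$. On input $p$, the channel draws $v$ on the sphere with density $q_L(\langle\sqrt p,v\rangle)^2$ relative to the uniform law, and outputs $v^2$.

**Theorem 1(a) (full).** *Let $\Phi$ have degree $L\le k$, with densities at most $A$ relative to a probability measure $\Lambda$. Put $B=3A(k+1)^me^{2L^2/k}$. Let the list $\mathcal S$ and the class $\mathcal H$ be as in Definition 1, and let $\alpha,\delta\in(0,1)$. From $O\big(B^8\alpha^{-4}\log(2NB/(\alpha\delta))\big)$ records one can learn a release such that, with probability at least $1-\delta$,*
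$$\mathrm{TV}\big((S,Z),(S,\Phi(p(X)))\big)\le\tfrac12\sqrt r\,\alpha\qquad\text{for all }S\in\mathcal S. \tag{1}$$
*If the mean output of $\Phi$ at $p$ is $\kappa p+b$, for constants $\kappa\in[0,1]$ and $b\in\mathbb R^m$, then on the same event*
$$\mathcal E(Z)\le\mathcal E(\Phi(p(X)))+2\min_{h\in\mathcal H}\mathcal E(h(X))+3\alpha. \tag{2}$$

Every polynomial channel has such densities. Choose interpolation nodes $v_1,\dots,v_D\in\Delta$ for degree $L$, with Lagrange basis $\ell_i$. Then $\Phi(\cdot\mid p)=\sum_i\ell_i(p)\Phi(\cdot\mid v_i)$, and we may take $\Lambda$ to be the average of the $\Phi(\cdot\mid v_i)$. The same identity lets us choose the density $\phi_p(z)$ to be a nonnegative polynomial in $p\in\Delta$ for each $z$.

## B PROOFS

### B.1 LEARNING A POLYNOMIAL CHANNEL

**Lemma 1 (Boosting; standard).** *Let $\mathcal K$ be a compact convex set in a finite-dimensional Hilbert space, and let $\psi:\mathcal X\to\mathcal K$. Suppose each record supplies $\hat\psi$ with $\mathbb E[\hat\psi\mid X]=\psi(X)$. A* test *$T$ assigns to each $(x,y)\in\mathcal X\times\mathcal K$ a linear map $T(x,y)$ into a separable Hilbert space. Assume that $\hat\psi$, the elements of $\mathcal K$ and these maps have norm at most $B$, where $B\ge1$.*

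*Given $M$ tests and $f_0:\mathcal X\to\mathcal K$, one can use $O\big(B^8\alpha^{-4}\log(2MB/(\alpha\delta))\big)$ records to find $f:\mathcal X\to\mathcal K$ such that, with probability at least $1-\delta$,*
$$\big\|\mathbb E\,T(X,f(X))(\psi(X)-f(X))\big\|\le\alpha\ \text{ for every }T,\qquad \mathbb E\|\psi-f\|^2\le\mathbb E\|\psi-f_0\|^2 .$$

*Proof.* Start at $f_0$. In each round, use fresh records to estimate all the displayed vectors within $\alpha/4$. The summands have norm at most $2B^2$. By Hoeffding's inequality in Hilbert space, $O(B^4\alpha^{-2}\log(2M/\delta'))$ records suffice with failure probability $\delta'$.

Stop if every estimate has norm at most $3\alpha/4$. Otherwise take a violating test, and let $g$ be the unit vector along its estimate. The true vector has inner product at least $\alpha/2$ with $g$. Replace $f(x)$ by the projection onto $\mathcal K$ of
$$f(x)+\frac{\alpha}{2B^2}\,T(x,f(x))^*g .$$
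This lowers $\mathbb E\|\psi-f\|^2$ by at least $\alpha^2/(4B^2)$. That quantity starts at no more than $4B^2$, so at most $16B^4/\alpha^2$ updates occur. A union bound over rounds finishes the proof. □

**Lemma 2 (Estimating a bounded polynomial).** *Let $F$ have degree at most $L\le k$, with $|F|\le1$ on $\Delta$. There is an unbiased estimator of $F(p)$ from $k$ labels that is linear in $F$ and bounded by $(k+1)^me^{2L^2/k}$.*

*Proof.* Extend $F$ to a homogeneous polynomial of degree $L$. Define $\hat F$ on vectors $\nu$ of label counts by
$$\Big(\sum_yz_y\Big)^{k-L}F(z)=\sum_\nu\binom k\nu\hat F(\nu)z^\nu .$$
Putting $z=p$ shows that $\hat F$ is unbiased. For $a=\nu/k$, the method of types gives $\binom k\nu a^\nu\ge(k+1)^{-m}$. By Cauchy's estimate, it suffices to bound the left side by $e^{2L^2/k}$ for complex $z$ with $|z_y|=a_y$.

Write $z=w^2$, $\varrho=|\sum_yz_y|$ and $s=\sqrt{1-\varrho^2}$. After multiplying $w$ by a unimodular scalar, we have $w=x+iy$ with real $x\perp y$, where $\|x\|^2+\|y\|^2=1$ and $\|x\|^2-\|y\|^2=\varrho$.

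Choose orthonormal $b_1,b_2$ with $x=\|x\|b_1$ and $y=\|y\|b_2$. Define a homogeneous polynomial $H$ of degree $2L$ by
$$H(\xi+i\zeta,\xi-i\zeta)=F\big((\xi b_1+\zeta b_2)^2\big).$$
We have $|H(e^{i\theta},e^{-i\theta})|\le1$. By homogeneity, $|H|\le1$ on the unit torus, and hence on the unit bidisc. Therefore
$$|F(z)|=\big|H(\|x\|-\|y\|,\|x\|+\|y\|)\big|\le(\|x\|+\|y\|)^{2L}=(1+s)^L .$$
The left side is thus at most $\exp(-(k-L)s^2/2+Ls)$. If $L\le k/2$, this is at most $e^{L^2/k}$. Otherwise it is at most $e^L\le e^{2L^2/k}$. □

**Proof of Theorem 1(a).** Apply Lemma 1 with
$$\psi(x)=(\phi_{p(x)},p(x))\in L^2(\Lambda)\oplus\mathbb R^m,\qquad \mathcal K=\mathrm{conv}\{(\phi_p,p):p\in\Delta\}.$$
The densities span a finite-dimensional space. Estimate the first component by applying Lemma 2 for each $z$, and the second by $e_{Y_1}$.

Write $f=(f^\phi,\bar f)$. The component $f^\phi(x)$ is a probability density, and the release samples from it. Use the following tests, acting on a vector $(d^\phi,\bar d)$:

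- for each $S\in\mathcal S$, and for the constant attribute, the map to $(\mathbf 1[S(x)=s]\,d^\phi)_s\in L^2(\Lambda)^r$;
- for each $h\in\mathcal H$, the map to $\langle2h(x)-\bar f(x),\bar d\rangle$.

The first family gives (1) by Cauchy–Schwarz.

For (2), let $Z^\circ=\Phi(p(X))$. The formula for the mean extends affinely to $\mathcal K$, so $\mathbb E[Z\mid X]=\kappa\bar f(X)+b$. Hence
$$\mathcal E(Z)-\mathcal E(Z^\circ)=\mathbb E\|Z\|^2-\mathbb E\|Z^\circ\|^2+2\kappa\,\mathbb E\langle p-\bar f,p\rangle .$$
The constant test bounds the first difference by $\alpha$. For every $h$,
$$\langle p-\bar f,p\rangle=\|p-h\|^2-\|h-\bar f\|^2+\langle p-\bar f,2h-\bar f\rangle .$$
Its expectation is at most $\mathcal E(h(X))+\alpha$, which proves (2). □

**Lemma 3 (The spherical channel).** *The channel $\Phi_L$ has degree $L$ and densities at most $(L+1)^m$. Its mean output is $\kappa p+(1-\kappa)\mathbf 1/m$ for some $\kappa\in[0,1]$. Its risk at every $p$ is at most $G_L$.*

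*Proof.* Gauss quadrature gives $\int q_L^2=1$, so the channel is well defined. Let $\Lambda$ be the law of $v^2$ for uniform $v$. The output density is
$$\phi_p(z)=2^{-m}\sum_{\sigma\in\{\pm1\}^m}q_L\Big(\sum_y\sigma_y\sqrt{p_yz_y}\Big)^2 .$$
This is even in each $\sqrt{p_y}$, so it is a polynomial of degree at most $L$ in $p$.

Polynomials of degree at most $L$ on the sphere form a rotation-invariant space of dimension at most $(L+1)^m$. Its reproducing kernel equals the dimension on the diagonal. Since $q_L(\langle\sqrt p,\cdot\rangle)$ has unit norm in this space, $q_L^2\le(L+1)^m$.

Put $u=\sqrt p$ and write $v=tu+\sqrt{1-t^2}\,\xi$. Here $\xi$ is a uniform unit vector orthogonal to $u$, independent of $t$, with $\mathbb E\xi_y^2=(1-p_y)/(m-1)$. Orthonormality gives $\mathbb Et=\lambda_L$ and $\mathrm{Var}(t)=c_L^2$. Thus
$$s:=\mathbb E(1-t^2)\le1-\lambda_L^2\le1-1/m .$$
Now
$$v^2-p=(1-t^2)(\xi^2-u^2)+2t\sqrt{1-t^2}\,u\xi .$$
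Taking means gives the claim with $\kappa=1-sm/(m-1)$.

In the squared norm, the cross term is odd in $\xi$ and has mean zero. Also $\|\xi^2-u^2\|^2\le2$ and $\mathbb E\|u\xi\|^2=(1-\|p\|^2)/(m-1)\le1/m$. The risk is therefore at most $8\,\mathbb E(1-t)^2+4s/m\le G_L$. □

### B.2 WHAT SAFETY FORCES

Given a population, define its *ideal experiment* as follows. Draw $n+1$ independent triples $(C_i,U_i,P_i)$, with $P_i\sim\mu_{C_i}$ independently of $U_i$. Give each of the first $n$ inputs $k$ labels from $P_i$. Train on these records, and apply the release to the input of the last triple, which we call $(C,U,P)$.

Let $\omega$ consist of the training data and the learner's seed. Each $Q_c$ is a function of $\omega$. The law of $\omega$ depends on the $\mu_c$ only through their moments of degree at most $k$. Given $(\omega,C)$, the variables $Z$ and $P$ are independent.

**Lemma 4 (Inherited relations).**

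*(a) The ideal expectation of a bounded function of $(\omega,C,P,Z)$ lies between the infimum and the supremum of its expectations on tasks realising the population.*

*(b) Suppose either that $S$ is a function of $C$ and the learner is $\varepsilon$-safe for $S$, or that $S$ is a function of $(C,P)$ and the learner is $\varepsilon$-safe for all attributes. Let $w_s$ be the mass of $\{S=s\}$. Let $\mu_s$ and $Q_s$ be the ideal laws of $P$ and $Z$ given $\omega$ and $S=s$. If finitely many vectors $a^{(j)}$ satisfy $\sum_sa_s^{(j)}\mu_s=0$ for all $j$ and $\sum_j|a_s^{(j)}|\le w_s$ for all $s$, then*
$$\mathbb E\sum_j\Big\|\sum_sa_s^{(j)}Q_s\Big\|_1\le2\varepsilon .$$

*Proof.* (a) Let $F_c$ send the uniform law on $[0,1)$ to $\mu_c$. Split $[0,1)$ into $M$ equal blocks and draw independent uniform shifts $\xi_1,\dots,\xi_M$. On block $b$, set
$$p(c,u)=F_c\big((Mu+\xi_b)\bmod1\big).$$
Every choice of shifts realises the population. When the $U_i$ lie in distinct blocks, averaging over the shifts makes the posteriors independent with laws $\mu_{C_i}$. This fails with probability at most $(n+1)^2/M$. The ideal experiment is thus a TV limit of mixtures of realising tasks.

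(b) Let the actions be sign vectors $\sigma$, with gain
$$g(s,\sigma)=\frac12+\frac1{2w_s}\sum_j\sigma_ja_s^{(j)}\in[0,1].$$
Every rule based on $P$ gains exactly $1/2$. By safety, any rule $\sigma(\omega,Z)$ gains at most $1/2+\varepsilon$ on each realising task. By (a), the same holds in the ideal experiment. There, choosing $\sigma_j$ as the sign of the density of $\sum_sa_s^{(j)}Q_s$ gains $\frac12+\frac12\mathbb E\sum_j\|\sum_sa_s^{(j)}Q_s\|_1$. □

For lower bounds on the price, we let $\mathcal H$ contain only the model that outputs the mean of $\mu_C$. On every realising task, its risk is the *variance* $\sum_cw_c\mathrm{Var}(\mu_c)$ of the population. By Lemma 4(a), the learner's worst risk over these tasks is at least its ideal risk,
$$\mathbb E\sum_cw_c\iint\|z-p\|^2\,Q_c(dz)\,\mu_c(dp). \tag{3}$$

**Proof of Theorem 1(b).** Take nodes $v_1,\dots,v_D$ and a Lagrange basis $\ell_i$ for degree $k$. Choose $K$ with $\sum_i|\ell_i(p)-\ell_i(p')|\le K\|p-p'\|$ on $\Delta$. Let $\mathcal N$ be a finite $\zeta$-net of $\Delta$ containing the nodes and the supports of all $\mu_c$.

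For each $v\in\mathcal N$ that is not a node, write
$$\delta_v-\sum_i\ell_i(v)\delta_{v_i}=t_v(\mu_v^+-\mu_v^-),$$
with $t_v>0$ and probability laws $\mu_v^\pm$ on $\mathcal N$. These two laws have equal moments up to degree $k$.

Add a pure cell for each $v\in\mathcal N$, and a cell with law $\mu_v^+$ for each non-node. Divide the mass $\rho$ equally among the added cells. A twin population uses $\mu_v^-$ in place of $\mu_v^+$. Both have the same ideal law of $\omega$. Below, $O(\cdot)$ may depend on these populations, but not on $n$ or the learner.

Write $Q_v$ for the output law of the pure cell at $v$. By Lemma 4(b), the output law of the cell with law $\mu_v^+$ is within expected distance $O(\varepsilon)$ of $\sum_{v'}\mu_v^+(v')Q_{v'}$. Applying the lemma to the twin, it is also that close to $\sum_{v'}\mu_v^-(v')Q_{v'}$. Subtracting, and applying the lemma also to the original cells, gives
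$$\mathbb E\Big\|Q_v-\sum_i\ell_i(v)Q_{v_i}\Big\|_1=O(\varepsilon),\qquad \mathbb E\Big\|Q_c-\sum_v\mu_c(v)Q_v\Big\|_1=O(\varepsilon). \tag{4}$$

It remains to make the interpolant nonnegative. Put $\Lambda=\sum_iQ_{v_i}$, and let $f_i\in[0,1]$ be the density of $Q_{v_i}$ relative to $\Lambda$. The function $\psi_p=\sum_i\ell_i(p)f_i$ integrates to one. Its largest negative part satisfies
$$b(z):=\max_{p\in\Delta}\psi_p(z)^-\le\sum_{v\in\mathcal N}\psi_v(z)^-+K\zeta .$$
By (4), $\beta=\int b\,d\Lambda$ has expectation at most $O(\varepsilon)+DK\zeta$.

The densities $(\psi_p+b)/(1+\beta)$ define a channel $\Phi$ of degree $k$. They differ from $\psi_p$ by at most $2\beta$ in $L^1(\Lambda)$. Hence, in the ideal experiment,
$$\mathbb E\max_{c\in\mathcal C}\mathrm{TV}(Q_c,\Phi\mu_c)\le O(\varepsilon)+DK\zeta. \tag{5}$$
Choose $\zeta$ and then $\varepsilon$ to make this at most $\rho/2$. Lemma 4(a) supplies the task. □

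**Proof of Theorem 2.** Consider the twin population with laws $\sum_yp_c(y)\delta_{e_y}$. For $k=1$, its ideal law of $\omega$ equals the law of $\omega$ on the given task.

(a) On a task realising the twin, the quotient is the label. The minimum in the statement equals
$$\sup_g\big[\mathbb E\,g(C,Z)-V_g(C\mid Y)\big],$$
where $g:\mathcal C\times\Delta\to[0,1]$ is continuous and the action space is $\Delta$. This is the randomisation criterion (Le Cam, 1964): write TV as a supremum over $g$, and exchange it with the minimum over the compact convex set of kernels.

By uniform continuity, finite action sets approximate these gains. So the supremum is at most $\mathrm{Amp}_{\{C\}}(Z)$. The minimum is a bounded function of $\omega$, and Lemma 4(a) transfers the bound $\varepsilon$.

(b) Apply Lemma 4(b) to the twin with $S=(C,P)$. The values $(c,e_y)$ and $(c',e_y)$ have the same law of $P$, and their output laws are $Q_c$ and $Q_{c'}$. For every ordered pair $c\ne c'$, use the relation with coefficients $\pm aw_cw_{c'}/2$. The absolute coefficients at $(c,e_y)$ sum to at most $aw_c\le w_cp_c(y)$. The lemma gives the claim.

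(c) Use (1) and (2) for the channel that outputs $e_y$ with probability $p_y$. It has $L=1$, $A=m$ and $\kappa=1$. With deterministic labels its risk is zero, and the risk of any vertex-valued release is twice its error. Take $\alpha=\varepsilon/(3\sqrt r)$ and $\delta=\varepsilon/2$. □

### B.3 THE SHARP PRICE

**Lemma 5 (A hard prior).** *There are finitely supported laws $\nu_k$ on $\Delta$ under which every channel of degree $k$ has average risk at least $(1-o(1))\,4j_m^2/(mk^2)$, uniformly over channels.*

*Proof.* Put $d=\lceil\sqrt k\rceil$ and $u_0=\mathbf 1/\sqrt m$. Draw $u$ on the sphere with density proportional to $(1+\langle u,u_0\rangle)^{2d}$. Set $p=u^2$ and $Z=\Phi(p)$.

Given $Z$, the density of $u$ is a nonnegative polynomial of degree at most $2(k+d)$ on the sphere. Fix a unit vector $v$, and average this density over the orthogonal maps fixing $v$. The result is a nonnegative polynomial in $\langle u,v\rangle$ with the same degree bound. Gauss quadrature then gives $\mathbb E[\langle u,v\rangle\mid Z]\le\lambda_{k+d}$. So every unit-vector estimate $v(Z)$ satisfies
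$$\mathbb E\|u-v(Z)\|^2\ge2(1-\lambda_{k+d})\sim j_m^2/k^2 .$$

Fix $\zeta\in(0,1)$. Let $v(Z)$ be the square root of the projection of $Z$ onto $\{z\in\Delta:\min_yz_y\ge(1-\zeta)/m\}$. Outside an event of probability $e^{-\Omega(\sqrt k)}$, every $u_y\ge\sqrt{(1-\zeta)/m}$. In that case $|u_y-v_y|=|p_y-v_y^2|/(u_y+v_y)$, and contraction of the projection gives
$$\|u-v(Z)\|^2\le\frac m{4(1-\zeta)}\|p-Z\|^2 .$$
Letting $k\to\infty$ and then $\zeta\to0$ proves the bound for the law of $u^2$.

The risk of $\Phi$ at $p$ is a polynomial of degree at most $k+2$. By Carathéodory's theorem, some finitely supported law $\nu_k$ has the same moments as $u^2$ up to that degree. □

**Proof of Theorem 3.** The upper bound follows from (1), (2) and Lemma 3 with $L=k$.

For the lower bound, take any population of variance less than $\eta$. Its enlargement in Theorem 1(b) has variance at most $\eta$ when $\rho$ is small. Combining (3) with (5), and letting $\rho\to0$, yields
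$$\mathsf P_k(\eta)\ge\inf_{\Phi\text{ of degree }k}\ \sum_cw_c\iint\|z-p\|^2\,(\Phi\mu_c)(dz)\,\mu_c(dp). \tag{6}$$

Fix $\zeta\in(0,1/4)$ and let $\eta<1/4$. Use the population with:

- pure cells at $e_1$ and $e_2$, each of mass $\zeta$;
- a mixed cell with law $(\delta_{e_1}+\delta_{e_2})/2$ and mass $2\eta(1-\zeta)$;
- pure cells distributed as $\nu_k$, carrying the remaining mass.

Its variance is $\eta(1-\zeta)$. Put $\Gamma=2\eta+4j_m^2/(mk^2)$, which tends to zero.

It suffices to consider channels whose value in (6) is at most $\Gamma$. Their risk at each of $e_1,e_2$ is at most $\Gamma/\zeta$. In the mixed cell, the output is generated from the wrong vertex half the time. The risk there is therefore at least
$$\tfrac12\big(\sqrt2-\sqrt{\Gamma/\zeta}\big)^2=1-o(1).$$
Adding the contribution from Lemma 5 bounds (6) below by $(1-2\zeta-o(1))\Gamma$. Finally let $\zeta\to0$. □

### B.4 THE MINIMAX RATES

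**Proof of Theorem 4: upper bounds.** A constant release is safe and has risk at most 2. In the constructions below, take total failure probability $\delta=\min(\eta,\varepsilon/2)$. It then suffices to show $\mathrm{Amp}\le\varepsilon/2$ on success. Failure adds at most $2\eta$ to the risk.

*Lists, by a polynomial channel.* Use $\Phi_L$ with
$$L=\max\Big\{1,\Big\lfloor\min\big(k,\tfrac18\sqrt{k\log n}\big)\Big\rfloor\Big\},\qquad \alpha=\min(\eta,\varepsilon/\sqrt r).$$
Then $B^8=O_m(k^{16m}n^{1/4})$, so $n$ records suffice when $C_m$ is large. By (1), (2) and Lemma 3, the learner is safe and has risk $O_m(\eta+L^{-2})$.

*Measuring the error.* For $k\ge2$,
$$\mathbb E\langle e_{Y_1}-h(X),\,e_{Y_2}-h(X)\rangle=\mathcal E(h(X)).$$
Estimate this within $\eta$ for every $h\in\mathcal H$, using $O(\eta^{-2}\log(2N/\delta))$ records. Let $\hat h$ minimise the estimate. Let $\hat\eta$ be the larger of $\eta$ and that minimum plus $\eta$. On success, $\mathcal E(\hat h(X))\le\hat\eta$ on every task. Moreover $\hat\eta\le3\eta$ on the tasks over which risk is measured.

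*All attributes.* Release the projection onto $\Delta$ of $\hat h(X)+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma^2=\hat\eta/\varepsilon^2$. Replacing $\hat h$ by $p$ changes the joint law of $(X,Z)$ by at most $\mathbb E\|\hat h-p\|/(2\sigma)\le\varepsilon/2$ in TV. The risk is at most $\hat\eta+m\sigma^2=O_m(\eta/\varepsilon^2)$.

*Lists, by Gaussian noise.* Set $\sigma^2=\hat\eta/\varepsilon$. If $\sigma>1$, release a constant, whose risk is at most $2\hat\eta/\varepsilon$.

Otherwise let $\phi_p$ be the density of $\mathrm N(p,\sigma^2I)$ relative to $\Lambda=\mathrm N(0,4I)$. For $p\in\Delta$ we have $\|z\|^2\le2\|z-p\|^2+2$. It follows that $\|\nabla_p\phi_p(z)\|=O_m(\sigma^{-m-1})$ uniformly. Since $\sigma^2\ge\eta$, this is polynomial in $1/\eta$.

Apply Lemma 1 to fresh records, with $\psi=p$, $\mathcal K=\Delta$, $f_0=\hat h$ and $\alpha=\varepsilon/(2\sqrt r)$. For each $S\in\mathcal S$, use the test
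$$d\mapsto\big(\mathbf 1[S(x)=s]\,\langle\nabla\phi_{f(x)},d\rangle\big)_s\in L^2(\Lambda)^r .$$
The result satisfies $\mathbb E\|f-p\|^2\le\hat\eta$. Since $\mathbb E|\xi_1^2-1|\le1$, Taylor's formula gives
$$\|\phi_p-\phi_f-\langle\nabla\phi_f,p-f\rangle\|_{L^1(\Lambda)}\le\frac{\|p-f\|^2}{2\sigma^2}.$$
The tests control the linear term. So $(S,f(X)+\sigma\xi)$ and $(S,p(X)+\sigma\xi)$ are within $\frac12(\sqrt r\alpha+\varepsilon/2)=\varepsilon/2$ in TV. Releasing the projection of $f(X)+\sigma\xi$ is therefore safe, with risk $O_m(\eta/\varepsilon)$.

For lists, use the better of the two learners. □

**Proof of Theorem 4: lower bounds.** All constructions use only the first two labels.

*One label.* Take three pure cells of equal mass at $e_1$, $e_2$ and their midpoint, with output laws $Q_1,Q_2,Q_0$. The variance is zero. Replacing the law of the midpoint cell by $(\delta_{e_1}+\delta_{e_2})/2$ leaves the ideal law of $\omega$ unchanged. Lemma 4(b) gives
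$$\mathbb E\,\mathrm{TV}\big(Q_0,\tfrac12(Q_1+Q_2)\big)\le3\varepsilon .$$
Let $F$ be the ball of radius $1/4$ about the midpoint. Then $\mathbb E[Q_0(F^c)+Q_1(F)+Q_2(F)]\ge1-3\varepsilon$. Each of these events incurs squared error at least $1/16$. The risk is at least $(1-3\varepsilon)/48$, for lists and for all attributes.

*All attributes.* Let $M=\lceil\eta^{-1/2}\rceil\ge2$ and $t_i=(i/M)e_1+(1-i/M)e_2$. Take cells $c=1,\dots,M$ of equal mass, with $\mu_c$ uniform on $\{t_{c-1},t_c\}$. The variance is $1/(2M^2)\le\eta$.

For $S=(C,P)$, the values $(c,t_c)$ and $(c+1,t_c)$ have the same law of $P$. Lemma 4(b), with coefficients $\pm1/(2M)$, gives
$$\mathbb E\sum_{c<M}\mathrm{TV}(Q_c,Q_{c+1})\le2\varepsilon M .$$
Put $d=\lfloor\min(M/2,1/(8\varepsilon))\rfloor\ge1$. By the triangle inequality,
$$\mathbb E\sum_{c\le M-d}\big(1-\mathrm{TV}(Q_c,Q_{c+d})\big)\ge M/2-2\varepsilon Md\ge M/4 .$$
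Let $\mathcal E_c$ be the mean squared distance of $Q_c$ from the mean of $\mu_c$. The means of $\mu_c$ and $\mu_{c+d}$ have squared distance $2(d/M)^2$. Integrating over the common part of the two output laws gives
$$\mathcal E_c+\mathcal E_{c+d}\ge(d/M)^2\big(1-\mathrm{TV}(Q_c,Q_{c+d})\big).$$
Thus (3) is at least $d^2/(8M^2)=\Omega(\min\{1,\eta/\varepsilon^2\})$.

*Lists.* A single cell of variance $\eta$ makes (3) at least $\eta$. For the other term, put
$$L=\Big\lceil\max\Big\{5,\ \sqrt{10\varepsilon/\eta},\ \min\big(k,\,2\sqrt{k\log(48n)}\big)\Big\}\Big\rceil .$$
It suffices to prove a lower bound $\Omega(L^{-2})$.

*Step 1: two interlaced laws.* Let
$$p(\theta)=\tfrac{1+\sin\theta}2e_1+\tfrac{1-\sin\theta}2e_2,\qquad \theta_i=\frac{\pi i}{4L}\quad(-4L<i\le4L).$$
Take the polynomial $q_L$ for $m=2$, for which $\lambda_L=\cos(\pi/(2L+2))$. Give $\theta_i$ the weight $q_L(\cos\theta_i)^2/(4L)$. Let $\mu^+$ use the even indices and $\mu^-$ the odd ones. We use the same names for their images under $\theta\mapsto p(\theta)$.

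Averaging over $4L$ equally spaced angles is exact below trigonometric degree $4L$. So both are probability laws, they agree on trigonometric polynomials of degree at most $L$, and both have $\mathbb E\cos\theta=\lambda_L$.

By Markov's inequality and $L\ge5$, each gives mass at most $1/8$ to $|\theta|>\pi/4$. Under each, $p(\theta)$ has variance at most
$$\tfrac12\mathbb E\sin^2\theta\le1-\lambda_L\le\frac{\pi^2}{8L^2}.$$

*Step 2: the labels do not distinguish them.* If $L\ge k$, the two induced laws of $k$ labels coincide. In general, put $\varphi=\pi/4-\theta/2$. The probability of an event about the labels is $\|\Pi\Psi\|^2$, where $\Pi$ is a coordinate projection and
$$\Psi=(\cos\varphi,\sin\varphi)^{\otimes k}=\sum_{l=0}^ke^{i(2l-k)\varphi}b_l .$$
The vectors $b_l$ are orthogonal, with $\|b_l\|^2=2^{-k}\binom kl$.

Retain only the terms with $|l-k/2|\le L/2$. By Hoeffding's inequality, this changes $\Psi$ by at most $\sqrt2e^{-L^2/(4k)}$ in norm, and the probability by at most twice that. The truncated probability is a trigonometric polynomial of degree at most $L$ in $\theta$. The two label laws are therefore within $6e^{-L^2/(4k)}$ in TV. By the choice of $L$, their distance is at most $1/(8n)$ in either case.

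*Step 3: a small group links two large ones.* Let the attribute take values $+,-,*$. Groups $+$ and $-$ each have mass $1/2-4\varepsilon\ge3/8$. They consist of pure cells distributed as $\mu^+$ and $\mu^-$, respectively. Group $*$ is one cell of mass $8\varepsilon$ and law $\mu^+$. The variance is at most $10\varepsilon/L^2\le\eta$.

Lemma 4(b), with coefficients $\pm8\varepsilon$, gives $\mathbb E\,\mathrm{TV}(Q_*,Q_+)\le1/8$. In the twin population where group $*$ has law $\mu^-$, it gives $\mathbb E\,\mathrm{TV}(Q_*,Q_-)\le1/8$. By Step 2, the two laws of $\omega$ are within $1/8$. Hence, in the first population,
$$\mathbb E\,\mathrm{TV}(Q_+,Q_-)\le3/8 .$$

The points $p(\theta_i)$ with $|\theta_i|\le\pi/4$ are at least $\pi/(8L)$ apart. Let $F$ be the set of forecasts at distance less than $\pi/(16L)$ from one of the even ones. Let $\beta_\pm$ be the probability that $\|Z-P\|\ge\pi/(16L)$ in group $\pm$. Then
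$$\mathbb E\,Q_+(F)\ge\tfrac78-\beta_+,\qquad \mathbb E\,Q_-(F)\le\tfrac18+\beta_- .$$
It follows that $\beta_++\beta_-\ge3/8$. The risk (3) is at least $(3/8)^2\big(\pi/(16L)\big)^2$. □

### B.5 ROBUSTNESS

**Proof of Proposition 1.** Along a great circle, $u\mapsto\Phi(F\mid u^2)$ is a trigonometric polynomial of degree at most $2L$ with values in $[0,1]$. By Bernstein's inequality it is $L$-Lipschitz. Thus $\mathrm{TV}(\Phi(p),\Phi(p'))\le L\theta$, where $\theta\in[0,\pi/2]$ is the angle between $\sqrt p$ and $\sqrt{p'}$. Moreover,
$$e^{-\mathrm{KL}(p\|p')/2}\le\langle\sqrt p,\sqrt{p'}\rangle=\cos\theta\le e^{-\theta^2/2},$$
so $\theta^2\le\mathrm{KL}(p\|p')$.

Take $p'=P(Y\mid W)$, for which $\mathbb E\,\mathrm{KL}(p(X)\|p')=I(X;Y)-I(W;Y)\le\gamma$. The release $\Phi(p')$ is a post-processing of $W$. Jointly with $X$, it is within $L\sqrt\gamma$ of $\Phi(p(X))$ in TV. □
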